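# A short proof of simultaneous EFL and 1/6-MMS for submodular valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feige and Fine proved that when $n$ agents of equal entitlements have monotone submodular valuations over indivisible items, some allocation is both EFL (hence EF1) and $0.142$-MMS. We give a short, self-contained proof of this theorem, and the proof improves the constant to $\frac16$. We keep their randomized algorithm and replace its analysis by a telescoping sum, an induction that uses the AM–GM inequality, and a geometric series.

## 1 Introduction

A set $\mathcal M$ of $m$ indivisible items is to be divided among $n$ agents who have equal entitlements. Agent $i$ has a valuation $v_i:2^{\mathcal M}\to\mathbb R_{\ge0}$. Throughout, valuations are monotone and satisfy $v_i(\emptyset)=0$. An allocation is a partition $A=(A_1,\dots,A_n)$ of all of $\mathcal M$, in which $A_i$ goes to agent $i$.

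An agent may measure her bundle against a share that is fixed in advance, or against the bundles of the others. We use one notion of each kind.

**Definition 1.1.** The *maximin share* of agent $i$ is
$$MMS(\mathcal M,v_i,n)=\max_{(B_1,\dots,B_n)}\ \min_j\ v_i(B_j),$$
where the maximum ranges over the partitions of $\mathcal M$ into $n$ sets. A maximizer is an *MMS partition*. An allocation is *$\rho$-MMS* if $v_i(A_i)\ge\rho\cdot MMS(\mathcal M,v_i,n)$ for all $i$.

**Definition 1.2.** An allocation is *EFL* if for all $i,j$ with $|A_j|\ge2$, some $e\in A_j$ satisfies both $v_i(A_j\setminus\{e\})\le v_i(A_i)$ and $v_i(\{e\})\le v_i(A_i)$. Dropping the second inequality gives the weaker notion *EF1*.

Feige and Fine [2026a, Theorem 1.3] showed that for submodular valuations, EFL is compatible with $\rho$-MMS for a universal constant, namely $\rho=0.142$. We prove their theorem in the following form.

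**Theorem 1.3.** *If all valuations are monotone and submodular, then some allocation is both EFL and $\frac16$-MMS.*

The algorithmic side of their result is preserved. Their algorithm takes polynomial time, only asks agents to compare two disjoint sets, and always returns an EFL allocation. We show that for submodular valuations its output is $\frac16$-MMS with probability above $0.92$, and $\frac17$-MMS with probability above $0.999$ (Proposition 6.1).

### 1.1 Some related work

The *envy cycle elimination* (ECE) algorithm of Lipton et al. [2004] repeatedly adds an item to a bundle that nobody envies. It finds an EF1 allocation for all monotone valuations. EFL is due to Barman et al. [2018], who showed that for additive valuations it can always be achieved and implies $\frac12$-MMS. No such implication holds for submodular valuations, where even an envy-free allocation may leave an agent with about $\frac1n$ of her MMS [Feige and Fine 2026a, Example 1.6].

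The closest work to ours is Feige and Fine [2026a], which contains the only earlier proof of the theorem that we know of. They introduce the algorithm RECE1, in which each agent first picks a favorite available item, and ECE then allocates the other items in random order. Their analysis has three main parts:

1. They construct a submodular function below $v_i$ that is additive on each MMS bundle.
2. They give each MMS bundle a potential, defined by averaging over its subsets. They show that these potentials yield a submartingale with small increments and small quadratic variation, and they apply Freedman's inequality.
3. They combine the agents through a case analysis. A union bound covers some agents, and two deterministic arguments cover the others.

Our proof needs none of these three parts.

### 1.2 Overview of our proof

Name the agents so that they make their first picks in the order $n,n-1,\dots,1$. The whole task is to prove the following lemma.

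**Lemma 1.4.** *Let $L\ge6$ be an integer and let $\theta=12\,(3/5)^L$. If $v_i$ is submodular, then the output of RECE1 satisfies*
$$\Pr\Big[v_i(A_i)<\tfrac1L\cdot MMS(\mathcal M,v_i,n)\Big]\ \le\ \tfrac12\,\theta^{\,i}.$$

Since $\theta<0.56$, these bounds sum to less than $1$ for every $n$.

Besides the algorithm, we take from Feige and Fine the reduction of this question to one about welfare (their Key idea 1 and its refinements). Scale $v_i$ so that the MMS is $L$, and suppose that $n-k$ items have value at least $1$. If agent $i$ ends with value below $1$, then these items are singleton bundles, and the other $k$ bundles are worth at most $2k-1$ in total. It remains to show that so small a total is unlikely.

### 1.3 Key ideas in our proofs

Each of the following ideas replaces the corresponding part in the list above.

**Key idea 1.** Order each MMS bundle, and let the *weight* of an item be its marginal value given its predecessors. This much is standard. When the item joins a bundle $S$, we *credit* it with its marginal value given both its predecessors and $S$. The credit is then at most the weight, and also at most the true gain in value. By telescoping, credits fall short of weights by at most $v_i(S)$ over an entire MMS bundle. Thus no new valuation has to be constructed.

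**Key idea 2.** We track a single number, the total weight $y$ of the unallocated items. We bound an exponential moment of the future credit, as in the usual proofs of Chernoff bounds (see Hoeffding [1963]). The obstacle is that the guaranteed rate at which weight turns into credit falls as $y$ shrinks. We therefore prove a one-parameter family of bounds all at once. In the inductive step only the strongest member of the family has to be checked, and for that member the step is one application of AM–GM.

**Key idea 3.** Only $n-i$ agents pick before agent $i$. So either her first pick already satisfies her, or $k\ge i$. A failure probability that is exponentially small in $k$ can therefore be summed over all agents.

### 1.4 Discussion

Feige and Fine also prove guarantees for a single agent, among them $0.2219$-MMS in expectation when the picking order is random. These are separate from their main theorem, and we do not reprove them. We do not claim that $\frac16$ is the best constant for RECE1. Our proof uses submodularity in Lemma 4.2, and it does not answer their question about XOS and subadditive valuations.

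### 1.5 Additional related work

For additive valuations, EF1 is compatible with $\frac23$-MMS [Akrami and Rathi 2025], and so is EFL [Feige 2025]. Akrami et al. [2026] achieve the latter combination in polynomial time. With no constraint on envy, $\frac{10}{27}$-MMS allocations exist for submodular valuations [Ben Uziahu and Feige 2023], $\frac5{16}$-MMS allocations for XOS valuations [Li and Sun 2026], and $\frac18$-MMS allocations for subadditive valuations [Feige and Fine 2026b]. We use none of these results.

## 2 Preliminaries

Write $v(e)=v(\{e\})$ and $v(e\mid S)=v(S\cup\{e\})-v(S)$, so that $v(e\mid S)=0$ when $e\in S$. A monotone valuation is *submodular* if $v(e\mid S)\ge v(e\mid T)$ for all items $e$ and all $S\subseteq T$. Such a valuation is also subadditive, meaning that $v(S\cup T)\le v(S)+v(T)$.

We use Markov's inequality and the weighted AM–GM inequality. The latter says that $\prod_j a_j^{p_j}\le\sum_j p_ja_j$ whenever $a_j>0$, $p_j\ge0$ and $\sum_jp_j=1$.

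If $m<n$, then every MMS is $0$, and giving the items to distinct agents is EFL. So we assume that $m\ge n$.

## 3 The RECE1 Algorithm

Agent $i$ *envies* agent $j$ if she strictly prefers the current bundle of $j$ to her own. The algorithm of Feige and Fine [2026a] starts with empty bundles and has two phases.

1. **Greedy phase.** For $i=n,n-1,\dots,1$, agent $i$ takes an unallocated item that maximizes $v_i(e)$.
2. **Random phase.** Repeat the following round until no items remain.
   - (a) As long as there is a cycle of agents in which each envies the next, give each agent on the cycle the bundle of the next one.
   - (b) Select an agent whom nobody envies, and let $S$ be her bundle.
   - (c) Draw a uniformly random unallocated item and add it to $S$.

All choices except the draw in (c) follow fixed deterministic rules. In particular, $S$ is determined before the item is drawn.

A rotation in (a) permutes the bundles, makes the agents on the cycle better off, and does not affect the value of anyone else. Hence it reduces the number of envious pairs, and (a) ends after at most $n^2$ rotations. The envy relation is then acyclic, so (b) is possible. Thus RECE1 runs in polynomial time, and it only compares disjoint sets.

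The following properties are standard.

**Proposition 3.1.** *In every run, the output $A$ is EFL, and every agent $i$ satisfies the following.*

- *(a) $v_i(e)\le v_i(A_i)$ for every item $e$, except possibly the $n-i$ items picked before her turn in the greedy phase.*
- *(b) If an item is ever added to a bundle whose contents at that moment are $S$, then $v_i(S)\le v_i(A_i)$.*

*Proof.* The value of agent $i$ for the bundle that she holds never decreases. Together with her greedy choice, this gives (a). It also gives (b), because $S$ is either empty or not envied by anyone at that moment. If $|A_j|\ge2$, then the last item $e$ of $A_j$ was added in the random phase. Applying (a) to $e$ and (b) to $A_j\setminus\{e\}$ gives EFL. ∎

## 4 A Proxy for the Welfare

In this section and the next, fix $L$ and an agent $i$ as in Lemma 1.4, and write $v=v_i$. The lemma is trivial if her MMS is $0$. Otherwise, scale $v$ so that her MMS is $L$, which does not affect the algorithm. We say that she *fails* if $v(A_i)<1$.

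### 4.1 Handling large items

Call an item $e$ *large* if $v(e)\ge1$. Define $k$ so that the number of large items is $n-k$.

**Claim 4.1.** *If agent $i$ fails, then $k\ge i$, and every large item forms a singleton bundle of $A$ other than $A_i$.*

*Proof.* A large item is worth more than $A_i$. By Proposition 3.1(a), it is one of the $n-i$ items picked before the turn of agent $i$. Hence $n-k\le n-i$, and each large item is the first item of its bundle. By Proposition 3.1(b), that bundle never grows. It is not $A_i$, since its value is at least $1$. ∎

The number $k$ is not random, so if $k<i$ then agent $i$ never fails. **From now on we assume that $k\ge i$.**

### 4.2 Weights and credits

At least $k$ bundles of an MMS partition for $v$ contain no large item. Fix $k$ such bundles $B_1,\dots,B_k$, and fix an arbitrary order within each of them. These orders serve only the analysis. For $e\in B_j$, let $P_e$ be the set of items that precede $e$ in $B_j$. For every $S\subseteq\mathcal M$, define
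$$w_S(e)=\begin{cases}v(e\mid S\cup P_e)&\text{if } e\in B_1\cup\dots\cup B_k,\\ 0&\text{otherwise.}\end{cases}$$
The *weight* of $e$ is $w(e)=w_\emptyset(e)$. Large items have weight $0$.

**Lemma 4.2.** *For every $S\subseteq\mathcal M$:*

- *(a) every item satisfies $0\le w_S(e)\le w(e)\le1$ and $w_S(e)\le v(e\mid S)$;*
- *(b) $\sum_{e\in\mathcal M}w(e)\ge Lk$;*
- *(c) $\sum_{e\in\mathcal M}\big(w(e)-w_S(e)\big)\le k\cdot v(S)$.*

*Proof.* Part (a) follows from monotonicity and submodularity, as no $B_j$ contains a large item. By telescoping,
$$\sum_{e\in B_j}w(e)=v(B_j)\ge L,\qquad \sum_{e\in B_j}w_S(e)=v(S\cup B_j)-v(S)\ge v(B_j)-v(S).$$
Summing over $j=1,\dots,k$ gives (b) and (c). ∎

**Definition 4.3.** An item $e$ that is added to a bundle with contents $S$ earns the *credit*
$$c(e)=\begin{cases}w_S(e)&\text{if } v(S)<1,\\ w(e)&\text{otherwise.}\end{cases}$$
Let $C$ be the total credit earned during the run.

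In particular, an item picked in the greedy phase earns its full weight.

**Lemma 4.4.** *If agent $i$ fails, then $C\le2k-1$.*

*Proof.* By Proposition 3.1(b), every bundle $S$ that receives an item $e$ has $v(S)<1$. So $c(e)=w_S(e)\le v(e\mid S)$. Hence, at all times, the total credit of the items in a bundle is at most the value of that bundle.

It follows that $A_i$ has credit less than $1$. The $n-k$ singletons of Claim 4.1 have credit $0$. Each of the other $k-1$ bundles had credit less than $1$ before it received its last item, and that item earned at most $1$. Thus $C\le1+2(k-1)$. ∎

## 5 High Probability Lower Bound

**Lemma 5.1.** *Condition on any history of RECE1 up to the end of the greedy phase, or up to the end of a later round. Let $R$ be the set of unallocated items, let $y=\sum_{e\in R}w(e)$, and let $G$ be the total credit that the items of $R$ will earn. Then for every $s\in[0,1)$,*
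$$\mathbb E\big[2^{-G}\big]\ \le\ (1+s)^{-y}(1-s)^{-k}.\tag{1}$$

*Proof.* We use induction on $|R|$. The logarithm of the right-hand side of (1) has derivative
$$\frac{k}{1-s}-\frac{y}{1+s}=\frac{(y+k)s-(y-k)}{1-s^2}$$
with respect to $s$. So the right-hand side is smallest at $s=\max\{0,\frac{y-k}{y+k}\}$, and it suffices to prove (1) for this value of $s$.

If $y\le k$, then $s=0$, and (1) holds because $G\ge0$. This covers the base case $R=\emptyset$.

Suppose that $y>k$. Then $s=\frac{y-k}{y+k}$, and so
$$sy=\tfrac{1+s}{2}\,(y-k).\tag{2}$$
The history determines the bundle $S$ that receives the next item. For $e\in R$, let $c(e)$ be the credit that $e$ earns if it is the next item. By Lemma 4.2(a), $0\le c(e)\le w(e)\le1$. Moreover,
$$\sum_{e\in R}c(e)\ \ge\ y-k.\tag{3}$$
If $v(S)<1$, this follows from Lemma 4.2(c), whose summands are all nonnegative. Otherwise the sum equals $y$.

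Once $e$ is drawn, the remaining weight is $y-w(e)$. The inductive hypothesis holds for every parameter in $[0,1)$, so we may apply it with our $s$. This gives
$$\mathbb E\big[2^{-G}\big]\ \le\ (1+s)^{-y}(1-s)^{-k}\cdot\frac1{|R|}\sum_{e\in R}2^{-c(e)}(1+s)^{w(e)}.$$
It remains to show that the last sum is at most $|R|$. Apply AM–GM to the numbers $1,\ 1+s,\ \frac{1+s}2$, with respective exponents $1-w(e),\ w(e)-c(e),\ c(e)$. We get
$$2^{-c(e)}(1+s)^{w(e)}\ \le\ 1+s\,w(e)-\tfrac{1+s}2\,c(e).$$
By (3), the sum over $e\in R$ is at most $|R|+sy-\frac{1+s}2(y-k)$. By (2), this equals $|R|$. ∎

*Proof of Lemma 1.4.* Let $x$ be the weight allocated in the greedy phase, and let $y$ be the weight that remains after it. Then $C=x+G$, and $x+y\ge Lk$ by Lemma 4.2(b). Lemma 5.1 with $s=\frac23$ gives
$$\mathbb E\big[2^{-C}\big]\ \le\ \left(\tfrac12\right)^{x}\left(\tfrac35\right)^{y}3^k\ \le\ \left(\tfrac35\right)^{Lk}3^k.$$
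By Lemma 4.4 and Markov's inequality,
$$\Pr[\text{agent } i\text{ fails}]\ \le\ 2^{2k-1}\,\mathbb E\big[2^{-C}\big]\ \le\ \tfrac12\,\theta^{\,k}.\tag{4}$$
Since $\theta<1$ and $k\ge i$, this is at most $\frac12\theta^{\,i}$. ∎

## 6 Completing the proof of the main theorem

*Proof of Theorem 1.3.* Take $L=6$, so that $\theta=\frac{8748}{15625}<0.56$. By Lemma 1.4, the probability that RECE1 gives some agent less than $\frac16$ of her MMS is at most
$$\sum_{i=1}^n\tfrac12\,\theta^{\,i}\ <\ \frac{0.56}{2\cdot0.44}\ =\ \frac7{11}\ <\ 1.$$
Hence some run outputs a $\frac16$-MMS allocation. By Proposition 3.1, this allocation is EFL. ∎

The theorem is now proved. One more observation improves the success probability of the algorithm. It adapts the argument that EF1 implies $\frac1n$-MMS [Feige and Fine 2026a, Proposition 1.7].

**Proposition 6.1.** *Let all valuations be submodular, let $L\ge6$ be an integer, and let $\theta=12\,(3/5)^L$. The output of RECE1 is $\frac1L$-MMS except with probability at most $\frac{L+3}{2}\,\theta^{L+1}$. This bound is below $0.08$ for $L=6$, and below $0.001$ for $L=7$.*

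*Proof.* Use the notation of Section 4, and consider a run in which agent $i$ fails. Delete the last item from each bundle other than $A_i$. Each of the $n$ resulting sets has value less than $1$ (Proposition 3.1(b)), and at least $n-k$ of them are empty (Claim 4.1). Only $n-1$ items were deleted, so these sets still cover some bundle of the MMS partition of agent $i$. Subadditivity gives $L<k$.

Thus agent $i$ can fail only if her value of $k$ is at least $\max\{i,L+1\}$. By (4), the probability that some agent fails is at most
$$\sum_{i\ge1}\tfrac12\,\theta^{\max\{i,L+1\}}=\tfrac12\Big(L+\frac1{1-\theta}\Big)\theta^{L+1}\ \le\ \frac{L+3}2\,\theta^{L+1}.$$
The numerical bounds follow from $\theta<0.56$ for $L=6$, and from $\theta<0.336$ for $L=7$. ∎
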